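\documentclass[11pt, journal, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite,url}
\usepackage{algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}

\def\mc{\mathcal}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\ol{\overline}
\newcommand{\IP}{\textbf{\texttt{IP-SVRG}}}
\newcommand{\GT}{\textbf{\texttt{GT-SVRG}}}
\newcommand{\GS}{\textbf{\texttt{GT-SAGA}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\baselinestretch}{1.3}

\begin{document}
\title{Variance-Reduced Optimization of Large Convex Finite Sums over Networks in $\wt{\mc O}(\sqrt p)$ Passes: \IP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced methods such as \GT~\cite{GTSVRG} minimize a convex finite sum in a few passes over the data when the number of samples is large compared with the condition number. For badly conditioned or non-smooth sums in $\mbb R^p$, the best general high-accuracy guarantee has been that of cutting-plane methods, which make about $p$ passes. We show that variance reduction helps here too. We describe \IP, a randomized method that uses values and subgradients of arbitrary convex components and runs over spanning trees of a strongly connected directed network. With at most $M$ components per node, each node makes $\wt{\mc O}(M\sqrt p+p^{\mc O(1)})$ oracle calls, where the accuracy and the conditioning enter only through logarithms. Thus $\wt{\mc O}(\sqrt p)$ passes suffice once $M$ exceeds a fixed polynomial in $p$. To our knowledge this is new even on a single machine. We also prove that, for $M\ge p$ and a large enough condition number, every randomized method needs $\wt\Omega(p^{1/3})$ passes, even for smooth and strongly convex components. The optimal exponent, between $1/3$ and $1/2$, remains open.
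\end{abstract}

\section{Introduction}
Let $n$ nodes of a network hold the data of the problem
\begin{align*}
\mbox{P1}:\quad\min_{\mb x\in\mbb R^p}f(\mb x)\triangleq\frac1n\sum_{i=1}^n f_i(\mb x),\qquad f_i(\mb x)\triangleq\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mb x).
\end{align*}
An \emph{oracle call} at node $i$ returns the value and a subgradient of one component $f_{i,j}$ at one point, and a \emph{pass} amounts to $m_i$ calls. We write $M\triangleq\max_im_i$ and $N\triangleq\sum_im_i$.

Xin, Khan and Kar~\cite{GTSVRG,GTVR} combine gradient tracking with SVRG~\cite{SVRG}. They show that for smooth and strongly convex components, a logarithmic number of passes solves P1 when the local data sets are very large. Here ``large'' is measured against the condition number $Q$. The same is true of the accelerated methods that followed~\cite{LLF,CESAR}: with balanced data, the best of them make about $1+\sqrt{Q/N}$ passes. In very high dimension this cannot be improved~\cite{WS}. In a big-data problem, however, the dimension $p$ is far smaller than $N$. A cutting-plane method~\cite{Vaidya,LSW} then needs about $p$ passes whatever $Q$ is, but it makes no use of the finite-sum structure. We ask whether variance reduction can beat $p$ passes when the data set is large compared with the \emph{dimension} and nothing is assumed about conditioning.

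We answer this question with \IP, given in Algorithm~\ref{alg}. As in \GT, an outer loop computes the full gradient at a snapshot $\mb z$. Index the components by $a=(i,j)$ and put $\phi_a\triangleq f_{i,j}/(nm_i)$, so that $f=\sum_a\phi_a$. With $\nabla\phi_a$ the subgradient given by the oracle and $\nabla f\triangleq\sum_a\nabla\phi_a$, we have
\begin{equation}\label{split}
f(\mb x)=f(\mb z)+\langle\nabla f(\mb z),\mb x-\mb z\rangle+\sum_aD_a(\mb x),\qquad
D_a(\mb x)\triangleq\phi_a(\mb x)-\phi_a(\mb z)-\langle\nabla\phi_a(\mb z),\mb x-\mb z\rangle\ge0.
\end{equation}
SVRG subsamples the last sum. The difficulty is that a few rare components may dominate it. Our inner loop finds them by evaluating all components at a few random \emph{probes} from a log-concave law. A convex function that is large somewhere in a small central ellipsoid of this law is at least as large on a half-space of constant mass, so the probes bound every $D_a$ on the whole ellipsoid. The probes come from a convex body $\mc B$ defined by a small subsample, which forces most of these bounds to be small. Importance sampling then gives a sparse model of $f$ on the ellipsoid. Finally, an interior-point path in $\mc B$ is covered by $\wt{\mc O}(\sqrt p)$ such ellipsoids.

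\begin{algorithm}[!ht]
\caption{\IP}\label{alg}
\begin{algorithmic}[1]
\Require The ball $\mc X$ and $\mb x^0,R,G$ from Assumption~\ref{a2}; the parameters in~\eqref{par}; $\mb z^0=\mb x^0$.
\For{$t=0,1,\dots,T-1$}
\State Set $\mb z=\mb z^t$ and $\Gamma=2^{-t}GR$. Compute $f(\mb z)$ and $\nabla f(\mb z)$. \Comment{Snapshot}
\State Put each component in $\mc S$ independently with probability $\rho$.
\State Let $\mc B=\{\mb x\in\mc X:\sum_{a\in\mc S}D_a(\mb x)\le\Gamma\}$, and let $\pi_\theta$ have density $\propto e^{\langle\theta,\mb x\rangle}$ on $\mc B$.
\State Set $\theta^1=\mb 0$ and $\tau_k=(1+\gamma)^{k-1}r/(GR)$. Let $K$ be the first index with $\tau_K\ge18p/(\delta\Gamma)$.
\For{$k=1,\dots,K$}
\State Draw $b$ points from $\pi_{\theta^k}$. Let $\wh{\mb c}$ and $\wh\Sigma$ be their empirical mean and covariance.
\State Let $\mc E=\{\mb x:(\mb x-\wh{\mb c})^\top\wh\Sigma^{-1}(\mb x-\wh{\mb c})\le4r^2\}$.
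\State Draw $s$ further points $\mb u_1,\dots,\mb u_s$ from $\pi_{\the\numexpr0\relax+\theta^k}$. \Comment{Probes}
\State Compute $w_a=\beta\tau_k\max_lD_a(\mb u_l)$ for every $a$, and $Z=4+4\sum_a\min\{1,w_a\}$.
\State Put each $a$ in $\mc A$ independently with probability $q_a=\min\{1,Zw_a\}$.
\State Let $\wt f(\mb x)=f(\mb z)+\langle\nabla f(\mb z),\mb x-\mb z\rangle+\sum_{a\in\mc A}D_a(\mb x)/q_a$. \Comment{SVRG model}
\State Draw $\mb x^k\in\mc E$ with density $\propto\exp\big(-\beta\big[\tau_k\wt f(\mb x)+\langle\theta^k,\mb x\rangle+\frac12(\mb x-\wh{\mb c})^\top\wh\Sigma^{-1}(\mb x-\wh{\mb c})\big]\big)$.
\State $\theta^{k+1}=\theta^k+\wh\Sigma^{-1}(\mb x^k-\wh{\mb c})$.
\EndFor
\State $\mb z^{t+1}=\mb x^K$.
\EndFor
\State \Return $\mb z^T$.
\end{algorithmic}
\end{algorithm}

One node, the root, makes the draws by random walks. A step of a walk needs only a sum over $\mc S$ or $\mc A$, which the root obtains by broadcasting a point and collecting partial sums. Only the snapshots and the weights $w_a$ involve all the data. Our assumptions are as follows.

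\begin{assump}\label{a1}
Every component $f_{i,j}:\mbb R^p\to\mbb R$ is convex.
\end{assump}
\begin{assump}\label{a2}
A point $\mb x^0$ and numbers $R,G>0$ are known such that $f$ has a global minimizer $\mb x^*$ in $\mc X\triangleq\{\mb x:\|\mb x-\mb x^0\|\le R\}$, and all subgradients of $f$ on $\mc X$ have norm at most $G$.
\end{assump}
\begin{assump}\label{a3}
The network is a strongly connected directed graph of diameter $\Delta$, with a given root and given shortest-path trees into and out of the root.
\end{assump}

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $\epsilon\in(0,\frac12]$, and put $\ell\triangleq\log(8Np/\epsilon)$. With probability at least $0.9$, \IP\ returns a point $\mb x$ with $f(\mb x)-f(\mb x^*)\le\epsilon GR$. In every run, node $i$ makes at most
\begin{equation}\label{cost}
C\,m_i\sqrt p\,\ell^3+M^{2/3}(p\ell)^C
\end{equation}
oracle calls, where $C$ is an absolute constant. The method uses at most $\Delta(p\ell)^C$ communication rounds with messages of $\mc O(p)$ numbers, a working memory of $M^{2/3}(p\ell)^C$ numbers per node, and polynomially many real arithmetic operations.
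\end{theorem}

The second term of~\eqref{cost} is at most $M+(p\ell)^{3C}$. In particular, on one machine, a sum of $N$ convex functions can be minimized with $\wt{\mc O}(N\sqrt p+p^{\mc O(1)})$ oracle calls. Restarting gives linear convergence on a class that contains the one in~\cite{GTSVRG}.

\begin{theorem}\label{linear}
Let Assumptions~\ref{a1} and~\ref{a3} hold, and let $f$ be $L$-smooth and $\mu$-strongly convex with known $L,\mu$. Put $Q\triangleq L/\mu$ and $\ell_Q\triangleq\log(320NpQ^2)$. For $\epsilon\in(0,\frac12]$, restarted \IP\ returns $\mb x$ with $\mbb E\|\mb x-\mb x^*\|^2\le\epsilon\|\mb x^0-\mb x^*\|^2$ after
$$\mc O\left(\left(M\sqrt p\,\ell_Q^3+(p\ell_Q)^{\mc O(1)}\right)\log\frac Q\epsilon\right)$$
oracle calls per node.
\end{theorem}

Some power of $p$ must multiply $M$, even under the assumptions of~\cite{GTSVRG}.

\begin{theorem}\label{lower}
Let $M\ge p\ge2$, $Q=L/\mu$, and let $J$ be an even integer with
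$$2\le J\le\min\left\{\sqrt{\frac{Q-1}{32nM}},\ \left(\frac p{768\log M}\right)^{1/3}\right\}.$$
Consider any randomized algorithm that makes at most $JM/64$ oracle calls at a given node with $M$ components, all its other resources being unlimited. There is an instance of P1 with $L$-smooth and $\mu$-strongly convex components on which its output satisfies $\|\mb x-\mb x^*\|>\frac15\|\mb x^0-\mb x^*\|$ with probability at least $\frac12$.
\end{theorem}

\textbf{Comparison with related work:}
Table~\ref{tab} lists the guarantees for balanced data. When $m$ exceeds a fixed polynomial in $p$ and the logarithms, \IP\ improves on all earlier entries as soon as $Q\gg Np$. On the other side, Theorem~\ref{lower} shows that $\sqrt{Q/N}$ passes are necessary for $N\ll Q\ll Np^{2/3}$, up to logarithms. It also shows that $\sqrt p$ in Theorems~\ref{main} and~\ref{linear} cannot be replaced by $p^\alpha$ with $\alpha<1/3$.

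\begin{table}[!ht]
\caption{Oracle calls per node, up to logarithms, for smooth and strongly convex components with $m_i=m$. Here $\sigma$ is the second singular value of the gossip matrix.}
\centering
\begin{tabular}{|c|c|}
\hline
\textbf{Algorithm} & \textbf{Oracle calls}\\ \hline
\GT, \GS~\cite{GTSVRG,GTVR} & $m+Q^2/(1-\sigma)^2$\\ \hline
Accelerated VR-EXTRA and VR-DIGing~\cite{LLF} & $m+\sqrt{mQ}$\\ \hline
Katyusha on the pooled sum~\cite{Katyusha}, and~\cite{CESAR} (average over nodes) & $m+m\sqrt{Q/N}$\\ \hline
Cutting planes applied to $f$~\cite{Vaidya,LSW} & $mp$\\ \hline
\IP\ \textbf{(Theorem~\ref{linear})} & $m\sqrt p+p^{\mc O(1)}$\\ \hline
\textbf{Lower bound, under the conditions of Theorem~\ref{lower}} & $m\min\{\sqrt{Q/N},\,p^{1/3}\}$\\ \hline
\end{tabular}
\label{tab}
\end{table}

The earlier improvements on $Np$ calls that we know of need either more structure or a polynomial dependence on $Q$ or $1/\epsilon$. The method of~\cite{Dong} gains when each component depends on few coordinates, and gives $\wt{\mc O}(Np)$ otherwise. Linear programs with explicit rows can be solved in $\wt{\mc O}(\sqrt p)$ interior-point iterations~\cite{LS}. Sums of norms can be sparsified with weights estimated from log-concave samples~\cite{JLLS}. Theorem~\ref{lower} rules out a comparable reduction to polylogarithmically many passes for general convex sums. For the maximum of $N$ Lipschitz losses, \cite{Ball} spends one pass on a sampled model in a small Euclidean ball and obtains $\wt{\mc O}(N\epsilon^{-2/3}+\epsilon^{-2})$ calls. Trade-offs between full gradients and samples in terms of $Q$ are studied in~\cite{Reuse}.

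We borrow from several of these works. The local models are in the spirit of~\cite{Ball}, and the probes are in the spirit of~\cite{JLLS}. Using a random subsample to leave few violated constraints is Clarkson's idea~\cite{Clarkson}, whose method takes order $p$ passes. Our path is that of the entropic barrier~\cite{BE}, which is related to simulated annealing~\cite{KV,AH}, and we follow it by proximal Newton steps as in~\cite{TKC}. The new point is that the barrier can be built from a subsample, with the remaining data entering only through probes. The proof of Theorem~\ref{lower} adapts Nemirovski's chain~\cite{Nem} and the random placement of its links used in~\cite{WS,AS,Ball}. The randomized lower bound of~\cite{WS} needs a dimension polynomial in $N$, and that of~\cite{AS} allows small dimension but restricts the form of the algorithm.

\textbf{Comparison with \texttt{GT-SVRG}:}
The authors of~\cite{GTSVRG} weigh the synchronized full gradients of \GT\ against the gradient table of \GS. \IP\ keeps no table, and the network waits for a sweep over all the data only $\mc O(\sqrt p\,\ell^2)$ times. It has three drawbacks. It needs function values. It uses a root and spanning trees in place of gossip. Its additive polynomial in $p$ has high degree, so we make no claim of practical efficiency. When $m\ge Q^2/(1-\sigma)^2$, \GT\ has the better guarantee.

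Section~\ref{sec2} proves Theorems~\ref{main} and~\ref{linear}, and Section~\ref{sec3} proves Theorem~\ref{lower}.

\section{\IP: Convergence Analysis}\label{sec2}
With a small absolute constant $c_0\le1/20$ and a large absolute constant $C_0$, both fixed below, the parameters are
\begin{equation}\label{par}
\begin{gathered}
r=\frac1{100},\qquad\gamma=\frac r{10\sqrt p},\qquad\delta=\frac{c_0}{p\ell^2},\qquad\beta=\frac{2p}{r^4\delta},\qquad\rho=M^{-1/3},\\
b=\left\lceil\frac{C_0p^2}\delta\right\rceil,\qquad s=\left\lceil3\log\frac N\delta\right\rceil,\qquad T=\left\lceil\log_2\frac1\epsilon\right\rceil.
\end{gathered}
\end{equation}
We measure progress by
$$\gap(\mb x)\triangleq\langle\nabla f(\mb x),\mb x-\mb x^*\rangle\ge f(\mb x)-f(\mb x^*)\ge0.$$
All draws are taken to be exact until the proof of Theorem~\ref{main}, where we account for the sampler.

\subsection{Preliminaries}
For a convex body $\mc B$, let $\Lambda(\theta)\triangleq\log\int_{\mc B}e^{\langle\theta,\mb x\rangle}d\mb x$. The law $\pi_\theta$ has mean $\mb c(\theta)=\nabla\Lambda(\theta)$ and covariance $\Sigma(\theta)=\nabla^2\Lambda(\theta)\succ0$. We use the dual pair of local norms
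$$|\mb h|_\theta\triangleq(\mb h^\top\Sigma(\theta)\mb h)^{1/2},\qquad\|\mb x\|_\theta\triangleq(\mb x^\top\Sigma(\theta)^{-1}\mb x)^{1/2}.$$
The first two lemmas collect the published results that we need. In Lemma~\ref{facts}, part (a) is the self-concordance of $\Lambda$~\cite{BE} with its standard consequences~\cite[Sec.~4.1]{Nesterov}. Part (b) is the varentropy bound~\cite{FMW}. Parts (c) and (d) are basic properties of log-concave laws~\cite[Sec.~5]{LV07}.

\begin{lem}\label{facts}
Let $\theta,\mb h\in\mbb R^p$, $\lambda=|\mb h|_\theta$ and $\mb u\sim\pi_\theta$.
\begin{enumerate}
\item[(a)] $\langle\mb c(\theta+\mb h)-\mb c(\theta),\mb h\rangle\ge\lambda^2/(1+\lambda)$. If $\lambda<1$, then
$$(1-\lambda)^2\Sigma(\theta)\preceq\Sigma(\theta+\mb h)\preceq\frac{\Sigma(\theta)}{(1-\lambda)^2},\qquad\|\mb c(\theta+\mb h)-\mb c(\theta)-\Sigma(\theta)\mb h\|_\theta\le\frac{\lambda^2}{1-\lambda}.$$
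\item[(b)] $|\theta|_\theta\le\sqrt p$.
\item[(c)] A closed half-space that contains $\mb x$ has $\pi_\theta$-mass at least $1/e-\|\mb x-\mb c(\theta)\|_\theta$.
\item[(d)] $\mbb E\langle\mb h,\mb u-\mb c(\theta)\rangle^4=\mc O(\lambda^4)$.
\end{enumerate}
\end{lem}

Log-concave laws can be rounded and sampled in polynomial time~\cite{GLS,LV06,LV07}.

\begin{lem}\label{sampler}
Let a convex body in $\mbb R^p$ contain a known ball, and let its diameter be at most $\kappa$ times the radius of that ball. Let $V$ be convex on the body with $\sup V-\inf V\le W$. Given membership and evaluation oracles, one can sample within total variation $\eta$ of the density $\propto e^{-V}$ on the body. The number of oracle uses and arithmetic operations is polynomial in $p$, $\log\kappa$, $\log(2+W)$ and $1/\eta$.
\end{lem}

We add three elementary estimates.

\begin{lem}\label{elem}
Let $\mc B\subseteq\mc X$ contain a ball of radius $\epsilon R/4$, and let $R\|\theta\|\le\omega$.
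\begin{enumerate}
\item[(a)] $\langle\theta,\mb x-\mb c(\theta)\rangle\le p$ for all $\mb x\in\mc B$.
\item[(b)] The density of $\pi_\theta$ is at most $e\,(8(p+\omega)/\epsilon)^p/\vol\mc X$.
\item[(c)] $R\|\mb h\|\le48(p+\omega)|\mb h|_\theta/\epsilon$ for all $\mb h$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $\mb x\in\mc B$. For $0<\lambda\le1$ we have $\mb x+\lambda(\mc B-\mb x)\subseteq\mc B$. Hence $\lambda^p\int_{\mc B}e^{\lambda\langle\theta,\mb u-\mb x\rangle}d\mb u$ is largest at $\lambda=1$. Its derivative there is nonnegative, which is (a).

Now take $\lambda=1/(2p+2\omega)$. On $\mb x+\lambda(\mc B-\mb x)$ we have $\langle\theta,\mb u-\mb x\rangle\ge-1$, and this set has volume at least $(\lambda\epsilon/4)^p\vol\mc X$. This gives (b).

For (c), let $\mb u\sim\pi_\theta$. The density of $(1-\lambda)\mb u+\lambda\mb x$ is at most $e(1-\lambda)^{-p}\le6$ times that of $\pi_\theta$, and its mean is $\mb c(\theta)+\lambda(\mb x-\mb c(\theta))$. Therefore
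$$\lambda|\langle\mb h,\mb x-\mb c(\theta)\rangle|\le6\,\mbb E|\langle\mb h,\mb u-\mb c(\theta)\rangle|\le6|\mb h|_\theta.$$
Applying this at both ends of the diameter of the inner ball parallel to $\mb h$ gives $\epsilon R\|\mb h\|/2\le12|\mb h|_\theta/\lambda$.
\end{proof}

\subsection{Auxiliary Results}
Throughout this subsection we fix an outer iteration and condition on its snapshot, which we assume satisfies
\begin{equation}\label{outer}
\mb z\in\mc X,\qquad\gap(\mb z)\le\Gamma.
\end{equation}
The definitions give $\epsilon GR\le\Gamma\le GR$ and $\tau_k\Gamma\le19p/\delta$ for $k\le K$. Put
$$\Theta\triangleq\frac{20p}{\delta\epsilon^2},\qquad H\triangleq4+2\log\frac s{\delta^2}+2p\log\frac{16\Theta}\epsilon,\qquad\mc Y\triangleq\Big\{\mb x\in\mc X:\sum_a\min\Big\{1,\frac{D_a(\mb x)}\Gamma\Big\}>\frac H\rho\Big\}.$$
A probe in $\mc Y$ would mark too many components as important. We first show that $\mc B$ keeps the minimizer and almost avoids $\mc Y$.

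\begin{lem}\label{body}
The convex set $\mc B$ contains $\mb x^*$ and a known ball of radius $\epsilon R/4$. With probability at least $1-\delta$ over $\mc S$,
\begin{equation}\label{avoid}
\pi_\theta(\mc Y)\le\delta/s\qquad\text{for all $\theta$ with }R\|\theta\|\le\Theta.
\end{equation}
\end{lem}
\begin{proof}
By~\eqref{split}, $\sum_aD_a(\mb x^*)=f(\mb x^*)-f(\mb z)+\gap(\mb z)\le\Gamma$, and $\sum_aD_a(\mb x)\le2G\|\mb x-\mb z\|$ on $\mc X$. Since every $D_a$ is nonnegative, $\mc B$ contains $\mb x^*$ and the ball $\mb z+\frac\epsilon4(\mc X-\mb z)$.

The set $\mc Y$ does not depend on $\mc S$. Fix $\mb x\in\mc Y$ and let $y_a=\min\{1,D_a(\mb x)/\Gamma\}$. Using $1-e^{-y}\ge y/2$ on $[0,1]$,
$$\mbb P(\mb x\in\mc B)\le\mbb P\Big(\sum_{a\in\mc S}y_a\le1\Big)\le e\prod_a\big(1-\rho(1-e^{-y_a})\big)\le e^{1-H/2}.$$
By Fubini's theorem and Markov's inequality, $\vol(\mc B\cap\mc Y)\le\delta^{-1}e^{1-H/2}\vol\mc X$ with probability at least $1-\delta$. On this event, Lemma~\ref{elem}(b) gives $\pi_\theta(\mc Y)\le\delta^{-1}e^{2-H/2}(16\Theta/\epsilon)^p=\delta/s$.
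\end{proof}

Next, we define the path that the inner loop follows. The conjugate $\Lambda^*$ is proper, lower semicontinuous and infinite outside $\mc B$, so $\tau_kf+\Lambda^*$ has a minimizer. Since $f$ is finite everywhere, the optimality condition provides a vector $\theta_*^k$ with
\begin{equation}\label{path}
-\theta_*^k\in\tau_k\,\partial f\big(\mb c(\theta_*^k)\big),\qquad\text{and hence}\qquad\|\theta_*^k\|\le\tau_kG.
\end{equation}
The barrier $\Lambda^*$ comes from the subsample, whereas $f$ is the full sum.

\begin{lem}\label{short}
For all $k$, $|\theta_*^{k+1}-\theta_*^k|_{\theta_*^k}\le0.3r$.
\end{lem}
\begin{proof}
Let $\theta=\theta_*^k$, $\theta'=\theta_*^{k+1}$ and $\theta''=(1+\gamma)\theta$, with means $\mb c,\mb c',\mb c''$. Put $\kappa=r/10$. By Lemma~\ref{facts}(b), $|\theta-\theta''|_{\theta''}\le\gamma\sqrt p=\kappa$. Lemma~\ref{facts}(a) then gives $\|\mb c-\mb c''\|_{\theta''}\le\kappa/(1-\kappa)$. Monotonicity of $\partial f$ and~\eqref{path} give $\langle\theta'-\theta'',\mb c'-\mb c\rangle\le0$. Thus $\lambda=|\theta'-\theta''|_{\theta''}$ satisfies
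$$\frac{\lambda^2}{1+\lambda}\le\langle\theta'-\theta'',\mb c'-\mb c''\rangle\le\langle\theta'-\theta'',\mb c-\mb c''\rangle\le\frac{\lambda\kappa}{1-\kappa}.$$
Hence $\lambda\le\kappa/(1-2\kappa)$, and $|\theta'-\theta|_\theta\le(\lambda+\kappa)/(1-\kappa)\le3\kappa$.
\end{proof}

We now consider one inner iteration and write $\theta=\theta^k$, $\theta_*=\theta_*^k$, $\tau=\tau_k$ and $\mb c=\mb c(\theta)$. We will maintain the invariant
\begin{equation}\label{inv}
|\theta_*-\theta|_\theta\le r.
\end{equation}
We also need the empirical estimates to be accurate:
\begin{equation}\label{est}
\|\wh{\mb c}-\mb c\|_\theta\le r^2,\qquad(1-r^2)\Sigma(\theta)\preceq\wh\Sigma\preceq(1+r^2)\Sigma(\theta).
\end{equation}
In coordinates where $\pi_\theta$ is isotropic, the empirical mean has mean-square error $p/b$. By Lemma~\ref{facts}(d), the empirical second-moment matrix has mean-square Frobenius error $\mc O(p^2/b)$. We may therefore fix $C_0$ so that~\eqref{est} has conditional probability at least $1-\delta$.

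The following lemma is the reason that a logarithmic number of passes suffices for an inner iteration.

\begin{lem}\label{probe}
Suppose that~\eqref{est} holds. Then $\mc E\subseteq\mc B$, and with probability at least $1-\delta$ over the probes,
\begin{equation}\label{dom}
\beta\tau D_a(\mb x)\le w_a\qquad\text{for all components $a$ and all }\mb x\in\mc E.
\end{equation}
\end{lem}
\begin{proof}
Every $\mb x\in\mc E$ has $\|\mb x-\mb c\|_\theta\le3r$. By Lemma~\ref{facts}(c), every closed half-space that meets $\mc E$ has mass at least $1/e-3r>1/3$. In particular, no point of $\mc E$ can be strictly separated from $\mc B$, so $\mc E\subseteq\mc B$.

Let $\mb x_a$ maximize $D_a$ on $\mc E$. This point does not depend on the probes. By convexity, $D_a(\mb u)\ge D_a(\mb x_a)$ whenever $\langle\nabla D_a(\mb x_a),\mb u-\mb x_a\rangle\ge0$, and this set has mass at least $1/3$. All probes miss it with probability at most $(2/3)^s\le\delta/N$. A union bound over $a$ completes the proof.
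\end{proof}

Next, we study the step that would be taken if $f$ were used in place of $\wt f$. Define
$$P(\mb x)\triangleq\tau f(\mb x)+\langle\theta,\mb x\rangle+\tfrac12(\mb x-\wh{\mb c})^\top\wh\Sigma^{-1}(\mb x-\wh{\mb c}),\qquad\vartheta(\mb x)\triangleq\theta+\wh\Sigma^{-1}(\mb x-\wh{\mb c}).$$
Then $\partial P=\tau\partial f+\vartheta$ and $\theta^{k+1}=\vartheta(\mb x^k)$. Let $\ol{\mb x}$ minimize $P$, and let $\nu$ be the law with density $\propto e^{-\beta P}$ on all of $\mbb R^p$. Put $\mc N\triangleq\{\mb x:\|\mb x-\ol{\mb x}\|_\theta\le r^2\}$.

\begin{lem}\label{ideal}
Suppose that~\eqref{inv} and~\eqref{est} hold. Then:
\begin{enumerate}
\item[(a)] $\mc N\subseteq\mc E$, and $|\vartheta(\mb x)-\theta_*|_\theta\le6r^2$ for all $\mb x\in\mc N$;
\item[(b)] $\nu(\mc N)\ge1-\delta$;
\item[(c)] $\mbb E_\nu\gap(\mb x)\le3p/\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
The statement is invariant under linear changes of variables. We take $\Sigma(\theta)=I$, so that both local norms are Euclidean.

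(a) Let $\mb h=\theta_*-\theta$ and $\mb y=\mb c(\theta_*)$. By Lemma~\ref{facts}(a) and~\eqref{est},
$$\|\mb y-\wh{\mb c}-\wh\Sigma\mb h\|\le\|\mb y-\mb c-\mb h\|+\|\mb c-\wh{\mb c}\|+\|(I-\wh\Sigma)\mb h\|\le\frac{r^2}{1-r}+r^2+r^3\le2.03r^2.$$
Multiplying by $\wh\Sigma^{-1}$ gives $\|\vartheta(\mb y)-\theta_*\|\le2.04r^2$. By~\eqref{path}, the vector $\vartheta(\mb y)-\theta_*$ is a subgradient of $P$ at $\mb y$. Since $P$ is $(1+r^2)^{-1}$-strongly convex, $\|\ol{\mb x}-\mb y\|\le2.05r^2$. For $\mb x\in\mc N$ it follows that
$$\|\vartheta(\mb x)-\theta_*\|\le2.04r^2+\frac{3.05r^2}{1-r^2}\le6r^2.$$
Finally, $\mb x-\wh{\mb c}=\wh\Sigma(\vartheta(\mb x)-\theta)$ and $\|\vartheta(\mb x)-\theta\|\le r+6r^2$, so $\mb x\in\mc E$.

(b) For any fixed $\mb v$, integration by parts along the rays from $\mb v$ gives
\begin{equation}\label{ibp}
\mbb E_\nu\langle\nabla P(\mb x),\mb x-\mb v\rangle=p/\beta.
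\end{equation}
With $\mb v=\ol{\mb x}$, strong convexity yields $\mbb E_\nu\|\mb x-\ol{\mb x}\|^2\le2p/\beta=r^4\delta$. Markov's inequality proves (b). The same bound shows that the mean $\mb x'$ of $\nu$ lies in $\mc N$.

(c) The map $\mb x\mapsto\langle\vartheta(\mb x),\mb x^*-\mb x\rangle$ is a concave quadratic. Put $\theta'=\vartheta(\mb x')$. By~\eqref{ibp} with $\mb v=\mb x^*$ and Jensen's inequality,
$$\tau\,\mbb E_\nu\gap(\mb x)=\frac p\beta+\mbb E_\nu\langle\vartheta(\mb x),\mb x^*-\mb x\rangle\le\frac p\beta+\langle\theta',\mb x^*-\mb c(\theta')\rangle+\langle\theta',\mb c(\theta')-\mb x'\rangle.$$
The middle term is at most $p$ by Lemma~\ref{elem}(a), because $\mb x^*\in\mc B$. By (a), $\|\theta'-\theta\|\le2r$. Lemma~\ref{facts}(a,b) then gives $\|\theta'\|\le\sqrt p+2r$ and $\|\mb c(\theta')-\mb c\|\le3r$. Also $\|\mb x'-\mb c\|\le3r$, since $\mb x'\in\mc E$. The last term is thus at most $6r(\sqrt p+2r)\le p$.
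\end{proof}

We transfer these bounds to the step that the algorithm takes. Because $\mb x^k$ is sampled, pointwise control of $\wt f-f$ is enough.

\begin{lem}\label{transfer}
Suppose that~\eqref{inv},~\eqref{est} and~\eqref{dom} hold. Averaged over the choice of $\mc A$, the law of $\mb x^k$ has density at most $3$ with respect to $\nu$.
\end{lem}
\begin{proof}
Let $\xi=\beta\tau(\wt f-f)$ and fix $\mb x\in\mc E$. Components with $q_a=1$ contribute nothing to $\xi(\mb x)$. Neither do those with $q_a=0$, by~\eqref{dom}. Hence
$$\xi(\mb x)=\sum_{a:\,0<q_a<1}y_a\big(1_{\{a\in\mc A\}}-q_a\big),\qquad y_a\triangleq\frac{\beta\tau D_a(\mb x)}{Zw_a}\in\Big[0,\frac1Z\Big].$$
We have $Z\ge4$, and $e^y-1-y\le y^2$ for $|y|\le1$. By independence,
$$\mbb E\,e^{\pm2\xi(\mb x)}\le\exp\Big(\sum_{a:\,0<q_a<1}4q_ay_a^2\Big)\le\exp\Big(\frac4Z\sum_{a:\,q_a<1}w_a\Big)\le e.$$
Let $\nu_{\mc E}$ be $\nu$ conditioned on $\mc E$, and let $\ol\xi=\int\xi\,d\nu_{\mc E}$. Jensen's inequality gives $\mbb E\,e^{2\ol\xi}\le e$. It also shows that, given $\mc A$, the density of $\mb x^k$ with respect to $\nu_{\mc E}$ is
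$$\frac{e^{-\xi(\mb x)}}{\int e^{-\xi}\,d\nu_{\mc E}}\le e^{\ol\xi-\xi(\mb x)}.$$
By the Cauchy--Schwarz inequality, the right side has expectation at most $e$. By Lemma~\ref{ideal}, $\nu(\mc E)\ge1-\delta$, and $e/(1-\delta)\le3$.
\end{proof}

It remains to show that the model is sparse.

\begin{lem}\label{sparse}
If~\eqref{inv} holds, then $R\|\theta\|\le\Theta$. If~\eqref{avoid} holds as well, then $|\mc A|\le M^{2/3}(p\ell)^{\mc O(1)}$ with probability at least $1-2\delta$.
\end{lem}
\begin{proof}
By~\eqref{path}, $R\|\theta_*\|\le\omega\triangleq19p/(\delta\epsilon)$. By Lemma~\ref{facts}(a), $|\theta-\theta_*|_{\theta_*}\le r/(1-r)$. Lemma~\ref{elem}(c), applied at $\theta_*$, gives $R\|\theta\|\le\omega+(p+\omega)/(2\epsilon)\le\Theta$.

By~\eqref{avoid}, no probe lies in $\mc Y$ with probability at least $1-\delta$. In that case, since $\beta\tau\Gamma\le19p\beta/\delta$,
$$\sum_a\min\{1,w_a\}\le\frac{19p\beta}\delta\sum_{l=1}^s\sum_a\min\Big\{1,\frac{D_a(\mb u_l)}\Gamma\Big\}\le\frac{19p\beta sH}{\delta\rho}.$$
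Thus $Z\le M^{1/3}(p\ell)^{\mc O(1)}$. The expected size of $\mc A$ is $\sum_aq_a\le Z\sum_a\min\{1,w_a\}\le Z^2$. Hence $|\mc A|\le Z^2/\delta$ with probability at least $1-\delta$.
\end{proof}

\subsection{Main Results}
We combine the lemmas to show that one outer iteration halves the bound on the gap.

\begin{theorem}\label{epoch}
Let Assumptions~\ref{a1} and~\ref{a2} and condition~\eqref{outer} hold, and let all draws be exact. With probability at least $1-10K\delta$, the following hold together:
\begin{enumerate}
\item[(a)] $\mb x^K\in\mc X$ and $\gap(\mb x^K)\le\Gamma/2$;
\item[(b)] every node holds at most $2M^{2/3}+\log(n/\delta)$ members of $\mc S$;
\item[(c)] every inner iteration satisfies~\eqref{inv},~\eqref{est},~\eqref{dom} and $|\mc A|\le M^{2/3}(p\ell)^{\mc O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $S_i$ counts the members of $\mc S$ at node $i$, then $\mbb E\,e^{S_i}\le\exp(2M^{2/3})$. So (b) fails with probability at most $\delta$. By Lemma~\ref{body}, the same is true of~\eqref{avoid}.

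The invariant~\eqref{inv} holds for $k=1$, because $\mc B\subseteq\mc X$ gives $|\theta_*^1|_{\mb 0}\le R\|\theta_*^1\|\le r$. Suppose that it holds at iteration $k$. Conditions~\eqref{est} and~\eqref{dom} and the bound on $|\mc A|$ fail with total probability at most $4\delta$. Given~\eqref{est} and~\eqref{dom}, Lemmas~\ref{ideal}(b) and~\ref{transfer} show that $\mb x^k\in\mc N$ except with probability $3\delta$. Then Lemmas~\ref{short}, \ref{facts}(a) and~\ref{ideal}(a) give
$$|\theta_*^{k+1}-\theta^{k+1}|_{\theta^k}\le\frac{0.3r}{1-r}+6r^2\le0.4r,\qquad|\theta^{k+1}-\theta^k|_{\theta^k}\le2r.$$
Passing to the norm at $\theta^{k+1}$ costs a factor of at most $1/(1-2r)$, so~\eqref{inv} holds at iteration $k+1$.

At the last iteration, $\mb x^K\in\mc E\subseteq\mc X$. Since $\gap\ge0$, Lemmas~\ref{ideal}(c) and~\ref{transfer} bound the conditional expectation of $\gap(\mb x^K)$ by $9p/\tau_K\le\delta\Gamma/2$. Thus $\gap(\mb x^K)>\Gamma/2$ has probability at most $\delta$. The failure probabilities add up to at most $(7K+3)\delta\le10K\delta$.
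\end{proof}

\textbf{Proof of Theorem~\ref{main}:}
Condition~\eqref{outer} holds for $t=0$, since $\gap(\mb x^0)\le GR$. As long as the event of Theorem~\ref{epoch} occurs, \eqref{outer} passes to the next outer iteration. At the end,
$$f(\mb z^T)-f(\mb x^*)\le\gap(\mb z^T)\le2^{-T}GR\le\epsilon GR.$$

We implement each draw by Lemma~\ref{sampler} with $\eta=\delta/(b+s+1)$. Before the first failure, its hypotheses hold as follows. For $\pi_{\theta^k}$, Lemmas~\ref{body} and~\ref{sparse} give $\kappa\le8/\epsilon$ and $W\le2\Theta$. The set $\mc E$ is a ball after a known affine change of variables. On $\mc E\subseteq\mc X$, condition~\eqref{dom} gives $|\xi|\le N$ for the function $\xi$ in Lemma~\ref{transfer}, so $W\le2N+\beta(2\tau_kGR+2\Theta+1)$. Each draw therefore needs $(p\ell)^{\mc O(1)}$ evaluations of a sum over $\mc S$ or $\mc A$. Coupling these draws with exact ones adds at most $\delta$ to the failure probability of each inner iteration.

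We have $T\le2\ell$, and every outer iteration has $K\le\ol K=\mc O(\sqrt p\,(\ell+\log(1/c_0)))$. The total failure probability is at most $11T\ol K\delta=\mc O(c_0\log(1/c_0))$. We fix $c_0$ so that this is at most $0.1$.

It remains to count. Computing $w_a$ takes $s+1$ oracle calls. A node does this twice, once to contribute to $Z$ and once to draw its part of $\mc A$, so that it need not store all the $w_a$. Together with the snapshots, this costs node $i$
$$\mc O(m_iT\ol Ks)=\mc O(m_i\sqrt p\,\ell^3)$$
calls. There are $(p\ell)^{\mc O(1)}$ evaluations of sums over $\mc S$ or $\mc A$ in all. By Theorem~\ref{epoch}(b,c), each costs a node at most $M^{2/3}(p\ell)^{\mc O(1)}$ calls. Each broadcast or network sum takes at most $\Delta$ rounds along the trees, and there are $(p\ell)^{\mc O(1)}$ of them. A node stores the snapshot, the probes, and its parts of $\mc S$ and $\mc A$ with their weights. The root also stores the state of the sampler.

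Finally, we stop the run and return $\mb x^0$ if one of these budgets would be exceeded or a step is undefined. This happens only after a failure, and it makes the resource bounds hold in every run. \hfill$\square$

\textbf{Proof of Theorem~\ref{linear}:}
At the current point $\mb x$, compute $\nabla f(\mb x)$ and stop if it vanishes. Otherwise Assumption~\ref{a2} holds with center $\mb x$, $R=\|\nabla f(\mb x)\|/\mu$ and $G=2LR$. Smoothness gives $\|\nabla f(\mb x)\|^2\le2L(f(\mb x)-f(\mb x^*))$, so
$$GR\le4Q^2\big(f(\mb x)-f(\mb x^*)\big).$$
Run \IP\ with accuracy $1/(40Q^2)$, and keep whichever of $\mb x$ and the output has the smaller value of $f$. The optimality gap never increases, and it falls by a factor of $10$ with probability at least $0.9$. Its expectation therefore falls by a factor of at least $5$. After $k$ restarts, $\mbb E\|\mb x-\mb x^*\|^2\le Q\,5^{-k}\|\mb x^0-\mb x^*\|^2$. Take $k=\lceil\log_5(Q/\epsilon)\rceil$ and apply~\eqref{cost} with $\ell=\ell_Q$. \hfill$\square$

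\section{Lower Bound}\label{sec3}
We now prove Theorem~\ref{lower}. We may assume that $\mb x^0=\mb 0$ and that the given node is node $1$, so $m_1=M$. The hypotheses imply $J\le M/2$.

\subsection{The Hard Instance}
Choose $J$ disjoint blocks $I_1,\dots,I_J$ of $d=\lfloor p/J\rfloor$ coordinates. Let $\mb v$ have independent uniform signs on these blocks and zeros elsewhere. Put $h=1/(8J)$ and
$$A_k(\mb x)\triangleq\frac1d\sum_{l\in I_k}v_lx_l,\qquad\mc H_1\triangleq\{A_1\ge1\},\qquad\mc H_k\triangleq\{A_{k-1}-A_k\le2h\}\quad(2\le k\le J).$$
Let $\mc U=[-1,1]^p$, and let $j_1,\dots,j_J$ be a uniformly random sequence of distinct indices in $\{1,\dots,M\}$, independent of $\mb v$. Set $\mc C_{1,j_k}=\mc U\cap\mc H_k$, and $\mc C_{i,j}=\mc U$ for all other pairs. Define
$$f_{i,j}(\mb x)\triangleq\frac\mu2\|\mb x\|^2+\frac{L-\mu}2\dist(\mb x,\mc C_{i,j})^2.$$
All the sets $\mc C_{i,j}$ are closed and convex and contain $\mb v$. Hence every component is $L$-smooth and $\mu$-strongly convex. We call the function with $\mc C_{i,j}=\mc U$ the \emph{default} component. Let $\mb e$ be the unit vector along the restriction of $\mb v$ to the last $J/2$ blocks.

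\begin{lem}\label{minimizer}
The minimizer satisfies $\|\mb x^*\|\le\sqrt{dJ}$ and $\langle\mb e,\mb x^*\rangle\ge\sqrt{dJ/8}$.
\end{lem}
\begin{proof}
From $f(\mb x^*)\le f(\mb v)=\mu dJ/2$ we get the first claim, and also
$$\sum_{k=1}^J\dist(\mb x^*,\mc H_k)^2\le\frac{nMdJ}{Q-1}.$$
The linear function that defines $\mc H_k$ has norm at most $\sqrt{2/d}$. By the Cauchy--Schwarz inequality, the violations of the $J$ defining inequalities at $\mb x^*$ add up to at most $J\sqrt{2nM/(Q-1)}\le1/4$. Therefore $A_k(\mb x^*)\ge1-2hJ-1/4=1/2$ for every $k$. Summing over the last $J/2$ blocks gives $\langle\mb e,\mb x^*\rangle\ge(dJ/4)/\sqrt{dJ/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
The other nodes hold only default components, so their answers carry no information. By averaging, it suffices to treat a deterministic algorithm that makes at most $q=JM/64$ calls at node $1$ of the random instance.

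We compare the true oracle with an \emph{ideal} oracle that keeps a counter $c$, initially $0$. On a call with index $j$, it first increases $c$ by one if $c<J$ and $j=j_{c+1}$. It then answers truthfully if $j\in\{j_1,\dots,j_c\}$, and with the default component otherwise. Its answers up to counter value $c$ involve only the signs in the first $c$ blocks.

\emph{The two oracles rarely differ.} Consider a call $(j,\mb x)$ in the ideal run, made when the counter is $c$. The answers can differ only if $j=j_k$ with $k\ge c+2$. Let $\mb y$ be the projection of $\mb x$ onto $\mc U$. If $\mb y\in\mc H_k$, then $\mb y$ is also the projection onto $\mc U\cap\mc H_k$, and the values and gradients agree. Given the indices and the signs in the first $c$ blocks, the call is fixed, while the signs in blocks $k-1$ and $k$ are still uniform. By Hoeffding's inequality,
$$\mbb P(\mb y\notin\mc H_k)\le\mbb P(|A_{k-1}(\mb y)|>h)+\mbb P(|A_k(\mb y)|>h)\le4e^{-dh^2/2}\le4M^{-3},$$
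since $dh^2/2\ge p/(256J^3)\ge3\log M$. The two runs thus coincide except with probability $4qM^{-3}$.

\emph{The counter grows slowly.} Given $\mb v$ and $j_1,\dots,j_c$, the ideal run is determined until the counter exceeds $c$. The index $j_{c+1}$ is uniform over at least $M/2$ values. Call the step from $c$ to $c+1$ short if it is completed within $M/16$ calls. Each step is short with probability at most $1/8$, so the first $J/2$ steps contain at most $J/16$ short ones in expectation. If the counter reaches $J/2$ within $q$ calls, at least $J/4$ of these steps are short. By Markov's inequality, this has probability at most $1/4$.

\emph{The output is inaccurate.} The event that the counter stays below $J/2$, and the output $\mb x$ on that event, do not depend on the signs in the last $J/2$ blocks. By Hoeffding's inequality, the probability that this event occurs and $\langle\mb e,\mb x\rangle>h\|\mb x\|$ is at most $e^{-dJh^2/4}\le M^{-3}$.

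Since $(4q+1)M^{-3}\le1/4$, the output of the true run satisfies $\langle\mb e,\mb x\rangle\le h\|\mb x\|\le\|\mb x\|/16$ with probability at least $1/2$. Suppose that such an output had $\|\mb x-\mb x^*\|\le\|\mb x^*\|/5$. Lemma~\ref{minimizer} would give
$$\Big(\frac1{\sqrt8}-\frac15\Big)\|\mb x^*\|\le\langle\mb e,\mb x\rangle\le\frac1{16}\cdot\frac65\|\mb x^*\|,$$
which is false because $\mb x^*\ne\mb 0$. This completes the proof. \hfill$\square$

\end{document}
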